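\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cK}{\mathcal{K}}

\begin{document}

\title{Excitation and Noise Gain of the Reset DREM Observer for Systems with Switched Unknown Parameters}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This note studies the adaptive observer of Liu, Zhang, Liu and Buss, which resets $q$ filters at every switch and combines their outputs by \textit{dynamic regressor extension and mixing} (DREM). We ask how much of the information in a dwell interval survives this operation. Suppose that the filters are linearly independent, the intervals have bounded length, and the regressor is sufficiently close to one of finite type, a class that includes the regressors of bounded analytic closed loops. Then the energy of the DREM determinant equals, up to constant factors, a power of the dwell time times a Gram determinant of the plant data. This yields a necessary and sufficient convergence condition. Moreover, the noise gain of each interval is within a constant factor of the best gain attainable from that interval, however short or ill-conditioned it is. For smooth regressors with uniformly nonzero Wronskian and filters of minimal order, we obtain sharp laws. The noise-free estimate of a mode converges if and only if its dwell times satisfy $\sum\tau_k^{2q(q-1)+1}=\infty$, and the leading-order loss in noise gain on short intervals is an explicit function of $q$ alone. In this setting, a power-law adaptation gain lowers the exponent to $2q-1$ and removes the loss.
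\end{abstract}

\section{Introduction}

Adaptive observers usually recover the parameters of a plant from a linear regression equation (LRE) obtained by filtering its input and output \cite{kre,zhang}. Dynamic regressor extension and mixing (DREM) \cite{drem} turns an LRE with $q$ unknowns into $q$ scalar equations whose common regressor is a determinant $\Delta$. Liu, Zhang, Liu and Buss \cite{liu} applied this idea to plants with switched parameters. They regard the state at the latest switching instant as an additional unknown, run $q$ Luenberger filters with distinct gains, and reset them at every switch. Their estimates converge if $\Delta$ has infinite energy in every mode, and they are robust if $\Delta$ is persistently exciting (PE) in every mode. These hypotheses concern a signal inside the observer, and in \cite{liu} the first is checked by simulation.

How $\Delta$ is related to the excitation of the data has been studied for regressions without switching. Kreisselmeier's time-varying extension preserves excitation \cite{aukv}. The filters of \cite{liu}, however, are linear time-invariant (LTI) between resets, and for LTI filters less is known. Almost all choices work for the identification of linear plants with periodic excitation \cite{belov}. Yi and Ortega \cite{yi} treat general regressors with $q+1$ first-order filters and almost all complex poles, and point out that no guarantee is available for $q$ filters. For switched parameters, the later designs \cite{ora,sereno} use other estimators and require the dwell intervals to be exciting. Recent work on noise in DREM \cite{gl} assumes PE and independence between the noise and part of the regressor. None of these works measures what the reset filter bank and the mixing step cost in comparison with the best use of the same data.

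The contribution of this note is to determine this cost. Theorems \ref{thm:conv} and \ref{thm:rob} assume linearly independent filters, intervals of bounded length, and a regressor close to one of finite type. Theorem \ref{thm:conv} bounds the energy of $\Delta$ from both sides by the same expression in the dwell time and the Gram determinant of the data. It holds for exactly $q$ filters and for every independent bank. Theorem \ref{thm:rob} shows that the noise gain of each interval is minimax up to a constant, and it gives an error bound without PE. Theorem \ref{thm:fast} treats smooth regressors with uniformly nonzero Wronskian and filters of minimal order. It gives the critical dwell-time exponent and the exact asymptotic noise gain, and it shows how to improve both by changing only the adaptation gain. For $q=5$, as in the example of \cite{liu}, the exponent falls from $41$ to $9$ and the limiting ratio to the optimal noise gain falls from about $1.60$ to $1$. Throughout, optimality refers to estimators that use the LRE of a single interval.

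Sec.~\ref{sec:pre} describes the observer and states the problem. Sec.~\ref{sec:main} contains the results, Sec.~\ref{sec:ex} two examples, and Sec.~\ref{sec:con} the conclusion. The two longer proofs are in the appendices.

\section{Problem Formulation and Preliminaries}
\label{sec:pre}

The plant is
\begin{equation}
\dot x=Ax+Bu+\Psi(y,u)\theta^*_{\sigma(t)}+\omega,\qquad y=Cx,\qquad \bar y=y+v,
\end{equation}
with $x\in\R^n$, scalar input $u$, scalar measurement $\bar y$, and bounded disturbances $\omega,v$. The matrices $A,B,C$, the function $\Psi$ and the piecewise constant signal $\sigma$, with values in a finite set $\mathcal I$, are known. The vectors $\theta_i^*\in\R^m$ are unknown. We put $q=m+n$.

The reset instants $t_0<t_1<\cdots$ tend to infinity and include all switching instants. Let $\tau_k=t_{k+1}-t_k$ and $\cK_i=\{k:\sigma=i\text{ on }[t_k,t_{k+1})\}$, and let $\chi_i$ be the indicator of $\sigma(t)=i$. Choose gains $K_1,\dots,K_q$ with $A_j=A-K_jC$ Hurwitz. The filters of \cite{liu} are
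\begin{equation}
\dot x_{uj}=A_jx_{uj}+Bu+K_j\bar y,\qquad \dot\Upsilon_j=A_j\Upsilon_j+\Psi(\bar y,u),\qquad x_{uj}(t_k)=0,\quad\Upsilon_j(t_k)=0.
\end{equation}
On $[t_k,t_{k+1})$, let $Z$ have the entries $Z_j=\bar y-Cx_{uj}$, and let $N$ be the $q\times q$ matrix with rows $[C\Upsilon_j,\ C\ee^{A_j(t-t_k)}]$. With $\Delta=\det N$ and $\mathcal Z=\operatorname{adj}(N)Z$, the $l$-th entry of $\theta_i^*$ is estimated by
\begin{equation}
\label{eq:law}
\dot{\hat\theta}_{li}=\gamma_i\chi_i\Delta(\mathcal Z_l-\Delta\hat\theta_{li}),\qquad l=1,\dots,m.
\end{equation}
The adaptation gain $\gamma_i>0$ is constant except in Sec.~\ref{sec:fast}. The state is then estimated by a Luenberger observer whose error is the response of a stable LTI system to the parameter errors and the disturbances \cite{liu}. We therefore study only $\tilde\theta_{li}=\hat\theta_{li}-\theta^*_{li}$.

For $\omega=v=0$, we say that mode $i$ is \emph{identified} if $\tilde\theta_i\to0$ for every initial estimate. In this case $\dot{\tilde\theta}_{li}=-\gamma_i\chi_i\Delta^2\tilde\theta_{li}$, so mode $i$ is identified if and only if $\int_{t_0}^\infty\gamma_i\chi_i\Delta^2\dd t=\infty$. The problem is to express this condition through the plant data, and to compare the sensitivity of (\ref{eq:law}) to noise with the smallest possible one.

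\begin{assumption}
\label{as:bdd}
The signal $\Psi(\bar y,u)$ is bounded, and $\tau_k\le T$ for some $T$ and all $k$.
\end{assumption}
The bound on $\tau_k$ can always be enforced by additional resets. No lower bound on $\tau_k$ is assumed.

For a function on $[0,\tau]$, $\|f\|$ denotes the root mean square $(\tau^{-1}\int_0^\tau f^2)^{1/2}$ and $\|f\|_\infty$ the supremum norm. Orthonormality refers to $\|\cdot\|$. We write $|\cdot|$ for the Euclidean norm and $e_l$ for the unit vectors. Transfer functions act on functions on $[0,\tau]$ with zero initial state.

\section{Main Results}
\label{sec:main}

We first show that all $q$ filters process one and the same LRE. We then derive the convergence criterion, analyze the robustness, and compute the limit of fast switching.

\subsection{Reduction to a Single LRE}

In the local time $r=t-t_k\in[0,\tau_k]$, define
\[
\phi_k^T=\big[\,C(sI-A)^{-1}[\Psi(\bar y,u)],\ \ C\ee^{Ar}\,\big],\qquad z_k=\bar y-C(sI-A)^{-1}[Bu].
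\]
Variation of constants gives
\begin{equation}
\label{eq:lre}
z_k=\phi_k^T\bar\theta_k+\varepsilon_k,\qquad
\bar\theta_k=\begin{bmatrix}\theta^*_{\sigma}\\x(t_k)\end{bmatrix},\qquad
\varepsilon_k=v+C(sI-A)^{-1}\big[\omega+(\Psi(y,u)-\Psi(\bar y,u))\theta^*_\sigma\big].
\end{equation}
If $\Psi$ is Lipschitz in $y$, then $\|\varepsilon_k\|\le\text{const}\cdot(\sup|v|+\sup|\omega|)$. Neither (\ref{eq:lre}) nor its Gramian
\[
G_k=\frac1{\tau_k}\int_0^{\tau_k}\phi_k\phi_k^T\dd r
\]
involves the gains $K_j$. These enter through
\[
H_j(s)=\frac1{1+C(sI-A)^{-1}K_j}=\frac{a(s)}{a_j(s)},
\]
where $a$ and $a_j$ are the characteristic polynomials of $A$ and $A_j$. For $f=(f_1,\dots,f_q)^T$, put $\cD[f]=\det[H_jf_l]_{j,l=1}^q$. This is a function of $r$, and $\cD[Pf]=\det P\cdot\cD[f]$ for every constant matrix $P$.

\begin{lemma}
\label{lem:red}
On the $k$-th interval, the $j$-th row of $N$ is $H_j\phi_k^T$ and $Z_j=H_jz_k$. Consequently $\Delta=\cD[\phi_k]$ and $\mathcal Z_l=\Delta\bar\theta_{kl}+D_l$, where $D_l$ is obtained from $\cD[\phi_k]$ by replacing the $l$-th component of $\phi_k$ with $\varepsilon_k$.
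\end{lemma}
\begin{proof}
From $C(sI-A)^{-1}(sI-A_j)=H_j^{-1}C$ we get $C(sI-A_j)^{-1}=H_jC(sI-A)^{-1}$, and hence $1-C(sI-A_j)^{-1}K_j=H_j$. This proves the first sentence. The second follows from (\ref{eq:lre}) and Cramer's rule.
\end{proof}

We call the gains \emph{admissible} if $1/a_1,\dots,1/a_q$ are linearly independent over $\R$. In that case, Gaussian elimination on the expansions at $s=\infty$ gives an invertible constant matrix $S$ such that the column $H=(H_j)$ satisfies
\begin{equation}
\label{eq:ech}
H=S\tilde H,\qquad \tilde H_j=s^{-\delta_j}(1+R_j(s)),\qquad 0\le\delta_1<\dots<\delta_q,
\end{equation}
with strictly proper $R_j$. We call $\kappa=\sum_j\delta_j$ the \emph{order} of the gains. It is at least $q(q-1)/2$, and we call it \emph{minimal} if equality holds. On $[0,\tau]$ with $\tau\le T$, the operator $\tilde H_j$ has norm $O(\tau^{\delta_j})$ for both of our norms. Expanding the determinant therefore gives a constant $c_0$ such that, for every $l$,
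\begin{equation}
\label{eq:up}
\|\cD[f]\|\le c_0\tau^\kappa\|f_l\|\prod_{l'\ne l}\|f_{l'}\|_\infty .
\end{equation}

\begin{remark}
Distinct gains, as prescribed in \cite{liu}, need not be admissible. For $n=2$ and $m=1$, the polynomials $a_1=(s+1)(s+2)$, $a_2=(s+2)(s+3)$ and $a_3=(s+1)(s+3)$ satisfy $1/a_1+1/a_2=2/a_3$. A safe choice is $K_j=K+\alpha_jK'$ with $A-KC$ Hurwitz, $CK'\ne0$, and small distinct $\alpha_j$. Then $H_j=H_0/(1+\alpha_jh)$ with $H_0(\infty)=1$ and $h$ of relative degree one. Expansion in powers of $h$ produces a Vandermonde matrix, so these gains are admissible and of minimal order.
\end{remark}

\subsection{Convergence Criterion}

A function $f\in C^L([0,\tau];\R^q)$ is said to be of \emph{type $(L,M)$} if
\begin{equation}
\label{eq:type}
\|c^Tf^{(L)}\|_\infty\le M\max_{0\le\ell<L}|c^Tf^{(\ell)}(0)|\qquad\text{for all }c\in\R^q .
\end{equation}
A family of functions is of \emph{finite type} if one pair $(L,M)$ serves for all its members. This property imposes no excitation, since it is preserved by $f\mapsto Pf$ for every matrix $P$. The next lemma shows that it is often automatic. Its proof is the ascending chain argument familiar from observability theory \cite{gk}.

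\begin{lemma}
\label{lem:an}
Let Assumption \ref{as:bdd} hold, let $\omega=v=0$, and let $\Psi$ be real analytic. Suppose that in mode $i$ the input is given by $u=h_i(x,\zeta)$ and $\dot\zeta=f_i(x,\zeta)$, with $f_i,h_i$ real analytic, and that $(x,\zeta)$ is bounded. Then the family $(\phi_k)$ is of finite type.
\end{lemma}
\begin{proof}
Fix a mode. Adjoin to $(x,\zeta)$ the matrices $(sI-A)^{-1}[\Psi]$ and $\ee^{Ar}$. The resulting state $X$ follows an analytic vector field and stays in a compact set independent of $k$. Moreover $\phi_k=\varphi(X)$ for a fixed linear map $\varphi$, so $\phi_k^{(\ell)}=(\mathcal L^\ell\varphi)(X)$, where $\mathcal L$ is the Lie derivative.

The ring of analytic germs at a point is Noetherian. Hence the modules generated by $\varphi,\dots,\mathcal L^\ell\varphi$ stabilize as $\ell$ grows. Near each point we thus have $\mathcal L^L\varphi=\sum_{\ell<L}b_\ell\mathcal L^\ell\varphi$ for some $L$ and some scalar analytic $b_\ell$. Applying $\mathcal L$ gives such a relation for every larger $L$ on the same neighborhood. A finite cover then provides $L$ and $b$, common to all modes, with
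\[
|c^T\phi_k^{(L)}(r)|\le b\max_{\ell<L}|c^T\phi_k^{(\ell)}(r)|\qquad\text{for all }k,\ r,\ c.
\]
Gronwall's inequality yields (\ref{eq:type}) with $M=b\,\ee^{\max(1,b)T}$.
\end{proof}

The main step is the following converse of (\ref{eq:up}), which is proved in Appendix \ref{app:key}.

\begin{lemma}
\label{lem:key}
Let the gains be admissible and let $L,M,T$ be given. There exist $\eta,c_1,c_2>0$ with the following property. Let $0<\tau\le T$, let $f^\circ$ be of type $(L,M)$ on $[0,\tau]$, and let $f$ be continuous with
\begin{equation}
\label{eq:close}
\|c^T(f-f^\circ)\|_\infty\le\eta\|c^Tf^\circ\|\qquad\text{for all }c\in\R^q.
\end{equation}
If the components of $f$ are orthonormal, then $\|\cD[f]\|\ge c_1\tau^\kappa$, and $\|c^Tf\|_\infty\le c_2|c|$ for all $c$.
\end{lemma}

\begin{assumption}
\label{as:type}
There are functions $\phi_k^\circ$ of a common type $(L,M)$ such that each pair $(f,f^\circ)=(\phi_k,\phi_k^\circ)$ satisfies (\ref{eq:close}) with the constant $\eta$ of Lemma \ref{lem:key}.
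\end{assumption}
In the setting of Lemma \ref{lem:an}, the assumption holds with $\phi_k^\circ=\phi_k$. The margin $\eta$ admits nonsmooth noise in the regressor. It suffices that $\sup_r|\phi_k-\phi_k^\circ|\le\eta\lambda_{\min}^{1/2}(G_k^\circ)$, where $G_k^\circ$ is the Gramian of $\phi_k^\circ$.

\begin{theorem}
\label{thm:conv}
If the gains are not admissible, then $\Delta\equiv0$. If they are admissible and Assumptions \ref{as:bdd} and \ref{as:type} hold, then there are $c_-,c_+>0$, depending only on $H,L,M,T$, such that for all $k$
\begin{equation}
\label{eq:two}
c_-\tau_k^{2\kappa+1}\det G_k\ \le\ \int_{t_k}^{t_{k+1}}\Delta^2\dd t\ \le\ c_+\tau_k^{2\kappa+1}\det G_k .
\end{equation}
If in addition $\omega=v=0$, then mode $i$ is identified if and only if
\begin{equation}
\label{eq:crit}
\sum_{k\in\cK_i}\tau_k^{2\kappa+1}\det G_k=\infty .
\end{equation}
\end{theorem}
\begin{proof}
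By Lemma \ref{lem:red}, a linear relation among the $H_j$ is a relation among the rows of $N$. Likewise, if $\det G_k=0$, the columns of $N$ are dependent and all terms in (\ref{eq:two}) vanish. Otherwise put $f=G_k^{-1/2}\phi_k$ and $f^\circ=G_k^{-1/2}\phi_k^\circ$. This pair satisfies the hypotheses of Lemma \ref{lem:key}, and $\Delta=(\det G_k)^{1/2}\cD[f]$. The lemma and (\ref{eq:up}) give $c_1\tau_k^\kappa\le\|\cD[f]\|\le c_0c_2^{q-1}\tau_k^\kappa$. Since the integral in (\ref{eq:two}) is $\tau_k\|\Delta\|^2$, this proves (\ref{eq:two}). Summation over $\cK_i$ gives the last claim.
\end{proof}

In particular, for an analytic closed loop with $\inf_k\tau_k>0$, the criterion is $\sum_{\cK_i}\det G_k=\infty$. Either all admissible gains identify the mode or none does.

\begin{remark}
The proof uses only that the $H_j$ are proper, rational and linearly independent. So (\ref{eq:two}) holds for any LRE that satisfies Assumption \ref{as:type} and any such bank of $q$ filters, provided that they are reset at intervals of bounded length. Unlike \cite{belov,yi}, it needs no generic choice of filters, and it covers vanishing excitation. Those papers concern filters without resets, for which independence is not enough. For example, with $\phi=(\sin t,\cos t)^T$, $H_1=1$ and $H_2=(s^2+1)/(s+1)^2$, the determinant decays exponentially unless the filters are reset.
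\end{remark}

\begin{remark}
Smoothness cannot replace Assumption \ref{as:type}, for the reason behind the examples of Peano and B\^ocher on Wronskians \cite{bd}. Take $n=1$, $m=2$, $A=B=0$, $C=1$, $\tau_k=1$ and $u=t-t_k$. Let $\Psi=[\psi_1(u),\psi_2(u)]$ with $\psi_l=\prod_{j=1}^3(\mathrm d/\mathrm dr+K_j)\beta_l$, where $\beta_1,\beta_2$ are smooth bumps with disjoint supports in $(0,1)$. Then $G_k$ is a fixed positive definite matrix. However, the first two columns of $N$ have disjoint supports, so $\Delta\equiv0$.
\end{remark}

\subsection{Robustness Analysis}

Let $k\in\cK_i$ and $l\le m$, and suppose that $\Delta\not\equiv0$ on the $k$-th interval. By Lemma \ref{lem:red}, $\dot{\tilde\theta}_{li}=-\gamma_i\Delta^2\tilde\theta_{li}+\gamma_i\Delta D_l$ there. Put
\[
\lambda_k=\exp\Big(-\int_{t_k}^{t_{k+1}}\gamma_i\Delta^2\Big),\qquad \mu(t)=\gamma_i\exp\Big(-\int_t^{t_{k+1}}\gamma_i\Delta^2\Big).
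\]
With integrals taken over the interval, we have $\int\mu\Delta^2=1-\lambda_k$ and
\begin{equation}
\label{eq:rec}
\tilde\theta_{li}(t_{k+1})=\lambda_k\tilde\theta_{li}(t_k)+(1-\lambda_k)\xi_{kl}(\varepsilon_k),\qquad
\xi_{kl}(\varepsilon_k)=\frac{\int\mu\Delta D_l}{\int\mu\Delta^2}.
\end{equation}
Thus each interval moves $\hat\theta_{li}$ toward the estimate $\int\mu\Delta\mathcal Z_l/\int\mu\Delta^2$, which is computed from $(\phi_k,z_k)$ and has the error $\xi_{kl}(\varepsilon_k)$. For fixed $\phi_k$, this error is linear in $\varepsilon_k$. We define the \emph{noise gain} and its benchmark by
\[
\Gamma_{kl}=\sup_{\|\varepsilon\|\le1}|\xi_{kl}(\varepsilon)|,\qquad \Gamma^*_{kl}=\sqrt{(G_k^{-1})_{ll}} .
\]

It is classical that $\Gamma^*_{kl}$ is the minimax gain for the LRE (\ref{eq:lre}). Indeed, $c=G_k^{-1}e_l/\Gamma_{kl}^*$ satisfies $\|c^T\phi_k\|=1$ and $e_l^Tc=\Gamma_{kl}^*$. The two pairs $(\bar\theta_k,\varepsilon_k)=(\bar\theta\pm c,\mp c^T\phi_k)$ produce the same $z_k$. Hence every estimator, linear or not, errs by at least $\Gamma^*_{kl}$ for one of them. Least squares attains this value.

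\begin{theorem}
\label{thm:rob}
Let the gains be admissible and let Assumptions \ref{as:bdd} and \ref{as:type} hold. There is a constant $\bar c$, independent of $k$, of $\tau_k$ and of the conditioning of $G_k$, such that
\begin{equation}
\label{eq:opt}
\Gamma_{kl}^*\le\Gamma_{kl}\le\bar c\,\Gamma_{kl}^*\qquad\text{whenever }\det G_k>0 .
\end{equation}
If (\ref{eq:crit}) holds, then
\begin{equation}
\label{eq:ult}
\limsup_{t\to\infty}|\tilde\theta_{li}(t)|\le2\bar c\,\limsup_{k\in\cK_i,\ \det G_k>0}\Gamma^*_{kl}\|\varepsilon_k\| .
\end{equation}
\end{theorem}
\begin{proof}
The lower bound in (\ref{eq:opt}) is the minimax property. For the upper bound, delete the $l$-th component of $\phi_k$, and call the result $\phi'$ and its Gramian $G'$. Then $\det G'=(\Gamma_{kl}^*)^2\det G_k$. The components of $G'^{-1/2}\phi'$ have unit norm and lie in the span of the components of $\phi_k$. By Lemma \ref{lem:key}, they are bounded by $c_2$. Hence (\ref{eq:up}) and the proof of Theorem \ref{thm:conv} give
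\[
\|D_l\|\le c_0c_2^{q-1}\tau_k^\kappa(\det G')^{1/2}\|\varepsilon_k\|\le c_3\Gamma_{kl}^*\|\varepsilon_k\|\,\|\Delta\|,\qquad c_3=c_0c_2^{q-1}/c_1 .
\]
Let $E_k=\gamma_i\int\Delta^2$. By Assumption \ref{as:bdd}, these numbers have a common bound $\bar E$. The Cauchy--Schwarz inequality yields
\begin{equation}
\label{eq:inc}
\gamma_i\int|\Delta D_l|\le c_3E_k\Gamma_{kl}^*\|\varepsilon_k\| .
\end{equation}
Since $\mu\le\gamma_i$ and $E_k\le(1+E_k)(1-\ee^{-E_k})$, we obtain (\ref{eq:opt}) with $\bar c=c_3(1+\bar E)$.

Let $b$ denote the upper limit on the right of (\ref{eq:ult}). The estimate is frozen unless $k\in\cK_i$ and $\det G_k>0$. By (\ref{eq:two}) and (\ref{eq:crit}), the product of the $\lambda_k$ over any tail of these indices is zero. The convex combinations (\ref{eq:rec}) therefore give $\limsup_k|\tilde\theta_{li}(t_k)|\le\bar cb$. Inside an interval, $|\tilde\theta_{li}(t)|$ exceeds $|\tilde\theta_{li}(t_k)|$ by at most the right side of (\ref{eq:inc}), which is at most $\bar c\,\Gamma^*_{kl}\|\varepsilon_k\|$. This proves (\ref{eq:ult}).
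\end{proof}

\begin{remark}
The robustness theorem of \cite{liu} assumes that $\chi_i\Delta$ is PE and bounds the $q$ filtered disturbances separately. By Lemma \ref{lem:red}, they are all filtered copies of the one signal $\varepsilon_k$. The small factor $\tau_k^\kappa$ in $\Delta$ therefore occurs in $D_l$ as well, and it cancels. This is why (\ref{eq:ult}) needs neither PE nor a minimum dwell time.
\end{remark}

\subsection{Fast Switching}
\label{sec:fast}

Exact exponents and constants can be computed when the Wronskian of the regressor stays away from zero.

\begin{assumption}
\label{as:reg}
The $\phi_k$ are of class $C^q$, and their derivatives up to order $q$ are bounded uniformly in $k$. The matrices $W_k=[\phi_k(0),\dot\phi_k(0),\dots,\phi_k^{(q-1)}(0)]$ satisfy $\inf_k|\det W_k|>0$.
\end{assumption}

Put
\[
p_0=2q-1,\qquad p_1=2q(q-1)+1,\qquad u_0=\frac{(2q-2)!}{(q-1)!},\qquad w_{kl}=|(W_k^{-1})_{ql}| .
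\]
In (\ref{eq:law}) and in the definition of $\Gamma_{kl}$, we now allow the adaptation gain
\begin{equation}
\label{eq:gain}
\gamma_i(t)=\bar\gamma_i\,(t-t_k)^{p-p_1},\qquad t\in(t_k,t_{k+1}),\qquad \bar\gamma_i>0,\quad p>p_0/2 .
\end{equation}
The observer of \cite{liu} is the case $p=p_1$.

\begin{theorem}
\label{thm:fast}
Let the gains $K_j$ be admissible and of minimal order, and let Assumptions \ref{as:bdd} and \ref{as:reg} hold. Then (\ref{eq:law}) with the gain (\ref{eq:gain}) is well posed and has the following properties.
\begin{enumerate}
\item[(a)] For $\omega=v=0$, mode $i$ is identified if and only if $\sum_{k\in\cK_i}\tau_k^p=\infty$.
\item[(b)] For small $\tau_k$, uniformly in $k$,
\begin{equation}
\label{eq:asy}
\tau_k^{q-1}\Gamma_{kl}=\frac{u_0w_{kl}\,p}{\sqrt{2p-p_0}}+O(\tau_k),\qquad
\tau_k^{q-1}\Gamma_{kl}^*=u_0w_{kl}\sqrt{p_0}+O(\tau_k).
\end{equation}
Moreover, $\inf_k\max_{l\le m}w_{kl}>0$.
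\end{enumerate}
\end{theorem}
The proof is given in Appendix \ref{app:fast}. Along any sequence with $\tau_k\to0$ and $w_{kl}$ bounded away from zero, (\ref{eq:asy}) gives
\begin{equation}
\label{eq:ratio}
\frac{\Gamma_{kl}}{\Gamma_{kl}^*}\ \longrightarrow\ \frac{p}{\sqrt{p_0(2p-p_0)}} .
\end{equation}
By the last claim in (b), this applies in particular to the entry of $\theta_i^*$ that is most sensitive to noise. The limit depends only on $p$ and $q$. For a constant adaptation gain it equals
\[
\frac{2q^2-2q+1}{\sqrt{(2q-1)(4q^2-6q+3)}},
\]
which grows like $\sqrt{q/2}$. It equals one exactly when $p=p_0$, that is, for
\begin{equation}
\label{eq:best}
\gamma_i(t)=\bar\gamma_i\,(t-t_k)^{-2(q-1)^2}.
\end{equation}
This gain makes (\ref{eq:law}) asymptotically minimax on each interval and lowers the critical exponent from $p_1$ to $p_0$. It needs no additional filter and retains the element-wise adaptation.

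\begin{remark}
Assumption \ref{as:reg} concerns the regressor that is actually fed to the filters, while $\varepsilon_k$ may be any square integrable signal. The theorem therefore does not cover the singular gain (\ref{eq:best}) when nonsmooth noise enters $\Psi$. For a constant gain and a fixed interval with $\Delta\not\equiv0$, both $\Gamma_{kl}$ and $\Gamma_{kl}^*$ are continuous in $\phi_k$ in the supremum norm. Their values at the noise-free regressor are thus their limits for small noise.
\end{remark}

\section{Numerical Examples}
\label{sec:ex}

Both examples are evaluated by direct calculation, without simulation.

First let $\dot x=\theta^*_\sigma$, $y=x$, $K_1=1$ and $K_2=2$. Then $\phi_k=(r,1)^T$, $\Delta=-\frac12\ee^{-r}(1-\ee^{-r})^2$, $p_1=5$ and $p_0=3$. Let the parameter alternate between $1$ and $-1$ with $\tau_k=(k+1)^{-1/4}$. The state is bounded, each mode is active for an infinite time, and every interval determines its parameter. Nevertheless, the constant gain identifies neither mode, whereas (\ref{eq:best}) identifies both. For $p=5$ and $p=3$, the leading terms of $\xi_{k1}(\varepsilon)$ are
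\[
\frac{10}{3\tau_k}\int_0^1(4\rho^3-1)\varepsilon(\tau_k\rho)\dd\rho
\qquad\text{and}\qquad
\frac6{\tau_k}\int_0^1(2\rho-1)\varepsilon(\tau_k\rho)\dd\rho .
\]
The second is the least squares slope. The ratio of their norms is $5/\sqrt{21}$, in agreement with (\ref{eq:ratio}).

Next consider the Chua oscillator of \cite{liu}, with $B=0$, $C=e_1^T$, $\Psi=-10e_1[y,\ 1]$ and
\[
A=\begin{bmatrix}-10&10&0\\1&-1&1\\0&-16&-0.0385\end{bmatrix}.
\]
The parameter is $(-1.1429,\,0)^T$ for $|y|<1$ and $(-0.7143,\,\mp0.4286)^T$ for $\pm y\ge1$. The rows of the following matrices are the gains $K_j^T$ used in \cite{liu} and the coefficients of $1,s^{-1},\dots,s^{-4}$ in $H_j$:
\[
\begin{bmatrix}0&-1&-15\\-2&2.5&20\\-2&0.1&1\\-0.4&-0.4&-8\\-8&6.5&18\end{bmatrix},\qquad
\begin{bmatrix}
1&0&10&40&-505.775\\
1&2&-41&123&-156.3\\
1&2&-17&145&-1325.615\\
1&0.4&0.16&80.064&-883.0544\\
1&8&-81&-393&5402.93
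\end{bmatrix}.
\]
The second matrix has determinant about $-6.79\cdot10^6$. The gains are therefore admissible and of minimal order. The excitation observed numerically in \cite{liu} can now be deduced from the dwell times alone.

\begin{corollary}
Consider a bounded noise-free trajectory of this oscillator, with resets at the switching instants. If, for some $\tau_*>0$, a mode has infinitely many visits of length at least $\tau_*$, then this mode is identified.
\end{corollary}
\begin{proof}
We have $C(sI-A)^{-1}e_1=b/a$, where $b=(s+1)(s+0.0385)+16$ and $a=(s+10)b-10(s+0.0385)$ are coprime. Write $\partial=\mathrm d/\mathrm dr$, and let $(\theta_1,\theta_2)$ be the parameter of the mode. Take any solution of its affine dynamics that starts on the boundary of its region, and let $\phi$ be the corresponding regressor. Then
\begin{equation}
\label{eq:chua}
a(\partial)y=-10\,b(\partial)(\theta_1y+\theta_2).
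\end{equation}
Suppose that $\alpha^T\phi=0$ on $[0,\tau_*]$. Applying $a(\partial)$ gives $\alpha_1b(\partial)y+\alpha_2b(0)=0$. If $\alpha_1\ne0$, then $b(\partial)\dot y=0$, and (\ref{eq:chua}) gives $a(\partial)\dot y=0$. Hence $\dot y=0$ and $y\equiv\pm1$. Now (\ref{eq:chua}) reads $a(0)=11.429\,b(0)$, which is false because $a(0)=160$ and $b(0)=16.0385$. So $\alpha_1=\alpha_2=0$, and observability of $(A,C)$ gives $\alpha=0$.

The Gramian on $[0,\tau_*]$ is thus positive definite. It is continuous in the initial state, so its determinant is bounded below on bounded subsets of the boundary. By Lemma \ref{lem:an}, the bound (\ref{eq:two}) applies to the first $\tau_*$ time units of each of the given visits. Each of them therefore contributes at least a fixed positive amount to $\int\chi_i\Delta^2$.
\end{proof}

Replacing the last two columns of $W_k$ by $a(\partial)\phi_k(0)$ and $a(\partial)\dot\phi_k(0)$ shows that $\det W_k$ is a fixed nonzero multiple of $b(\partial)\dot y(t_k^+)$. When this quantity stays away from zero, Theorem \ref{thm:fast} applies with $p_1=41$ and $p_0=9$. The limit (\ref{eq:ratio}) for the constant gain is then $41/\sqrt{657}\approx1.60$.

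\section{Conclusion}
\label{sec:con}

For independent filters, intervals of bounded length and regressors close to finite type, we have reduced the excitation hypothesis of \cite{liu} to a series in the plant data. Under the same conditions, the reset filter bank and the mixing step cost only a constant factor in the accuracy of each interval. For regressors with uniformly nonzero Wronskian and gains of minimal order, we have computed this factor under fast switching and removed it by a power-law gain. An estimator that pools several intervals, or uses the continuity of the state at the switches, is not subject to our benchmark and may do better. Quantifying that advantage is left open.

\appendices
\section{Proof of Lemma \ref{lem:key}}
\label{app:key}
\begin{proof}
\emph{Step 1: rescaling.} Put $g(\rho)=f(\tau\rho)$ and $g^\circ(\rho)=f^\circ(\tau\rho)$ on $[0,1]$. Both norms are preserved, and $g^\circ$ is of type $(L,M')$ with $M'=M\max(1,T)^L$. Let $J$ denote integration from $0$, let $\mathsf r_j$ be the impulse response of $R_j$, and define
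\[
(R_j^\tau h)(\rho)=\tau\int_0^\rho\mathsf r_j(\tau(\rho-\rho'))h(\rho')\dd\rho',\qquad
\cD_\tau[g]=\det\big[J^{\delta_j}(I+R_j^\tau)g_l\big].
\]
By (\ref{eq:ech}), $\cD[f](\tau\rho)=\det S\cdot\tau^\kappa\cD_\tau[g](\rho)$. The map $(\tau,g)\mapsto\cD_\tau[g]$ is continuous from $[0,T]\times C([0,1];\R^q)$ to $C[0,1]$, including at $\tau=0$.

\emph{Step 2: compactness.} Let $h$ be a scalar function of type $(L,M')$ on $[0,1]$, and put $|h|_0=\max_{\ell<L}|h^{(\ell)}(0)|$. Taylor's formula gives
\begin{equation}
\label{eq:tay}
\|h^{(\ell)}\|_\infty\le(\ee+M')|h|_0,\qquad0\le\ell\le L.
\end{equation}
Conversely, let $0<\alpha\le1$. By equivalence of norms on polynomials, the Taylor polynomial of $h$ of degree $L-1$ has root mean square at least $c_L\alpha^{L-1}|h|_0$ on $[0,\alpha]$, where $c_L>0$ depends only on $L$. The remainder is at most $M'\alpha^L|h|_0$ there. Fixing $\alpha$ with $M'\alpha\le c_L/2$, we get $\|h\|\ge\frac12c_L\alpha^{L-1/2}|h|_0$.

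Hence the functions of type $(L,M')$ with $q$ orthonormal components form a bounded set in $C^L$. Its closure $\mathcal F$ in $C^{L-1}$ is compact by the Arzel\`a--Ascoli theorem. Passing to the limit in (\ref{eq:tay}) with $\ell=0$ shows that
\begin{equation}
\label{eq:jet}
|c|\le(\ee+M')\,|c^T\psi|_0\qquad\text{for all }\psi\in\mathcal F,\ c\in\R^q.
\end{equation}

\emph{Step 3: nonvanishing.} We adapt the leading-term argument for Wronskians \cite{bd}. Let $\psi\in\mathcal F$ and $\tau\in[0,T]$. By (\ref{eq:jet}), the Taylor polynomials of degree $L-1$ of the components of $\psi$ are linearly independent. An invertible change of components multiplies $\cD_\tau[\psi]$ by a nonzero constant. After such a change,
\[
\psi_l=\rho^{b_l}/b_l!+o(\rho^{b_l}),\qquad0\le b_1<\dots<b_q<L .
\]
Since $R_j^\tau\psi_l=O(\rho^{b_l+1})$, we obtain, as $\rho\to0$,
\[
\cD_\tau[\psi](\rho)=\rho^{\kappa+\sum_lb_l}\Big(\det\Big[\frac1{(\delta_j+b_l)!}\Big]+o(1)\Big).
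\]
Multiplying row $j$ of the last matrix by $(\delta_j+b_q)!$ and dividing column $l$ by $(b_q-b_l)!$ turns it into $\big[\binom{\delta_j+b_q}{b_q-b_l}\big]$. We use the following result of Gessel and Viennot \cite{gv}: if $n_1<\dots<n_q$ and $m_1<\dots<m_q$ are nonnegative integers with $m_j\le n_j$ for all $j$, then $\det\big[\binom{n_j}{m_l}\big]>0$. It applies after reversing the columns, because every lower index is at most $b_q$ and every upper index is at least $b_q$. Thus
\begin{equation}
\label{eq:gv}
\det\big[1/(\delta_j+b_l)!\big]\ne0,
\end{equation}
and $\cD_\tau[\psi]\not\equiv0$. By continuity and compactness, $\|\cD_\tau[\psi]\|\ge c_*>0$ on $[0,T]\times\mathcal F$.

\emph{Step 4: perturbation.} By (\ref{eq:close}), $c^Tg^\circ=0$ implies $c^Tg=0$ and hence $c=0$. So there is an invertible $P$ with $Pg^\circ\in\mathcal F$, and (\ref{eq:close}) gives $\|c^T(Pg-Pg^\circ)\|_\infty\le\eta|c|$. Since $\|c^TPg\|=|P^Tc|$, the singular values of $P$ lie in $[1-\eta,1+\eta]$. For $\eta\le1/2$, the uniform bound on $\mathcal F$ therefore yields $c_2$. By multilinearity, $\|\cD_\tau[Pg]-\cD_\tau[Pg^\circ]\|=O(\eta)$ uniformly. Choose $\eta\le1/2$ so that this is at most $c_*/2$. Then $\|\cD_\tau[g]\|\ge(2/3)^qc_*/2$, and Step 1 yields $c_1$.
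\end{proof}

\section{Proof of Theorem \ref{thm:fast}}
\label{app:fast}
\begin{proof}
We drop the index $k$. All remainders are uniform in $k$, and $W^{-1}$ is uniformly bounded by Assumption \ref{as:reg}.

\emph{Step 1: the determinant.} The components of $\pi=W^{-1}\phi$ are $\pi_l=r^{l-1}/(l-1)!+O(r^q)$. Put $\Lambda_r=\operatorname{diag}(1,r,\dots,r^{q-1})$ and $F=[1/(j+l-2)!]_{j,l=1}^q$. The matrix $F$ is invertible by (\ref{eq:gv}). Since $\delta_j=j-1$, Lemma \ref{lem:red} and (\ref{eq:ech}) give
\begin{equation}
\label{eq:N}
N=S\,[\tilde H_j\pi_l]\,W^T=S\Lambda_r(F+O(r))\Lambda_rW^T .
\end{equation}
Consequently
\begin{equation}
\label{eq:w}
\gamma_i\Delta^2=\bar\gamma_i(\det S\det F\det W)^2\,r^{p-1}(1+O(r)),\qquad0<r\le\tau.
\end{equation}
The last factor is bounded, and it is at least $1/2$ for $r\le r_0$, with $r_0>0$ independent of $k$. Since $\tau\le T$, the integral $\int_0^\tau\gamma_i\Delta^2$ lies between two positive multiples of $\tau^p$. This proves (a).

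\emph{Step 2: the error functional.} Write $r=\tau\rho$ and $\epsilon(\rho)=\varepsilon(\tau\rho)$. Let $Q_j=\rho^{1-j}J^{j-1}$, and let $Q$ be the column of these operators. They are bounded on $L^2$ by Hardy's inequality. The $j$-th entry of $\Lambda_r^{-1}\tilde H\varepsilon$ is $Q_j(I+R_j^\tau)\epsilon$, and $R_j^\tau$ has norm $O(\tau)$. For small $\tau$, (\ref{eq:N}) therefore gives
\[
\Delta^{-1}(D_1,\dots,D_q)^T=N^{-1}H\varepsilon=W^{-T}\Lambda_r^{-1}\big(F^{-1}Q\epsilon+\nu\big),\qquad\|\nu\|=O(\tau\|\epsilon\|).
\]
Furthermore,
\[
\rho^{p-1}\Lambda_r^{-1}=\tau^{1-q}\rho^{p-q}\big(e_qe_q^T+O(\tau)\big),\qquad\|\rho^{p-q}\|=(2p-p_0)^{-1/2}<\infty .
\]
Applied to a short initial piece of any interval, these formulas and (\ref{eq:w}) show that $\gamma_i\Delta D_l$ is integrable. So (\ref{eq:law}) is well posed.

Since $p>1$, (\ref{eq:w}) also gives $\mu=\gamma_i(1+O(\tau))$. The probability measure $\mu\Delta^2\dd r/\int\mu\Delta^2$ is thus $p\rho^{p-1}(1+O(\tau))\dd\rho$. With $U=e_q^TF^{-1}Q$, we conclude that
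\begin{equation}
\label{eq:xi}
\tau^{q-1}\xi_l(\varepsilon)=(W^{-1})_{ql}\;p\int_0^1\rho^{p-q}(U\epsilon)(\rho)\dd\rho+O(\tau\|\epsilon\|).
\end{equation}

\emph{Step 3: the operator $U$.} Estimators built from such iterated integrals are familiar from algebraic identification \cite{fs}. We show that $U$ is an all-pass filter in logarithmic time, the property that underlies the M\"untz transforms of Brownian motion \cite{aw}.

On $L^2(0,\infty)$, the operator $Q_j$ is a Mellin multiplier: it maps $\rho^\zeta$ to $\rho^\zeta/((\zeta+1)\cdots(\zeta+j-1))$. The multiplier $\hat U(\zeta)$ of $U$ is thus a polynomial of degree at most $q-1$ divided by $(\zeta+1)\cdots(\zeta+q-1)$. From $Q[\rho^{l-1}/(l-1)!]=\rho^{l-1}Fe_l$ we get $\hat U(0)=\dots=\hat U(q-2)=0$ and $\hat U(q-1)=(q-1)!$. Hence
\[
\hat U(\zeta)=u_0\prod_{j=1}^{q-1}\frac{\zeta-j+1}{\zeta+j}.
\]
Every factor of the product has modulus one on $\operatorname{Re}\zeta=-1/2$. By Plancherel's theorem for the Mellin transform, $U/u_0$ is unitary on $L^2(0,\infty)$. Since $U$ is causal, its adjoint maps functions supported in $[0,1]$ to functions supported in $[0,1]$. The functional $\epsilon\mapsto\int_0^1h\,U\epsilon$ on $L^2(0,1)$ therefore has norm $u_0\|h\|$. Taking $h=\rho^{p-q}$ in (\ref{eq:xi}) proves the first formula in (\ref{eq:asy}).

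\emph{Step 4: the benchmark.} Let $\bar G$ be the Gramian of the functions $\rho^{l-1}/(l-1)!$ on $[0,1]$. Then $G=W\Lambda_\tau(\bar G+O(\tau))\Lambda_\tau W^T$ and $\tau^{q-1}\Lambda_\tau^{-1}W^{-1}e_l=(W^{-1})_{ql}\,e_q+O(\tau)$. Hence
\[
\tau^{q-1}\Gamma_l^*=w_l\sqrt{(\bar G^{-1})_{qq}}+O(\tau).
\]
The square root is the reciprocal of the distance from $\rho^{q-1}/(q-1)!$ to the polynomials of lower degree. The shifted Legendre polynomial of degree $q-1$ has leading coefficient $\binom{2q-2}{q-1}$ and norm $p_0^{-1/2}$. The square root thus equals $u_0\sqrt{p_0}$, which proves the second formula in (\ref{eq:asy}).

Finally, split the last row of $W^{-1}$ as $(\alpha^T,\beta^T)$ with $\alpha\in\R^m$. Its product with $\phi^{(\ell)}(0)$ is $CA^\ell\beta+O(|\alpha|)$. This product equals $0$ for $\ell\le q-2$ and $1$ for $\ell=q-1$. Since $n-1\le q-2$, we have $CA^\ell\beta=O(|\alpha|)$ for $\ell<n$. By the Cayley--Hamilton theorem, the same holds for $\ell=q-1$. So $1=O(|\alpha|)$, which is the last claim in (b).
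\end{proof}

\end{document}
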